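# The Threshold of Approximate Feasibility for Hierarchical Clustering With Instance and Cluster Level Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Davidson and Ravi showed that it is NP-complete to decide whether a data set has a clustering that satisfies given must-link, cannot-link and ε-constraints. In this paper we ask how closely the constraints can be met when such a clustering is known to exist. Suppose that a randomized polynomial time algorithm may violate an α fraction of the must-link constraints and a β fraction of the cannot-link constraints, in expectation. For fixed α < 1 and small β, we show that the best expected fraction of points for which it can satisfy the ε-constraint is

$$\alpha+2e\,\beta\ln(1/\beta)\pm O\big(\beta\ln\ln(1/\beta)\big),$$

unless NP = RP. The algorithm rounds a semidefinite program and works for arbitrary symmetric distances. The matching hardness result holds for metrics with distances 1 and 2. When α = 0 it also holds for points on a line, even if ε is relaxed by any fixed factor. Our reduction starts from the recently proved hardness of d-to-1 games with perfect completeness.

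## 1. INTRODUCTION AND MOTIVATION

Background knowledge is often given to a clustering algorithm in the form of constraints. A **must-link** (ML) constraint places two nodes in the same cluster, and a **cannot-link** (CL) constraint places them in different clusters. The **ε-constraint** asks that every node that is not alone in its cluster have another node of that cluster within distance ε. Each level of a constrained dendrogram has to respect these requirements. The first task of a hierarchical algorithm is therefore to find one clustering that does so, with any number of clusters.

Davidson and Ravi [3, 4] proved that this task is easy for any two of the three constraint types and NP-complete for all three [3, Theorem 2.2]. They concluded that one must settle for approximation algorithms that leave some constraints unsatisfied. Their theorem does not say how many. It is consistent, for example, with an algorithm that satisfies 99% of the constraints of each type on every feasible instance.

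To our knowledge this question has not been answered since; see [8] for a survey of constrained clustering. Osipov and Wahlström [17] study minimizing the number of violated constraints for fixed languages of equality constraints. Their setting is related, but a multiplicative guarantee for that objective would have to solve feasible instances exactly. The closest quantitative results concern Max-k-Cut, which is clustering with CL constraints only and a bounded number of clusters. There the algorithm of Frieze and Jerrum [7] is asymptotically matched by a reduction from Unique Games [13], which does not produce feasible instances. For feasible instances, Guruswami and Sinop [10] obtained the right order of the logarithmic term, up to a constant factor, from 2-to-1 games.

In this paper we determine the trade-off among the three constraint types when few CL constraints may be violated. Table 1 summarizes the results.

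| Violated ML | Violated CL | Distances | Best fraction of nodes meeting the ε-constraint |
|---|---|---|---|
| 0 | 0 | arbitrary | 1 is not attainable [3] |
| α | 0 | arbitrary or metric | exactly α |
| α ≤ 1 − 1/L | small β | arbitrary or metric | α + 2eβL ± O(β ln L) |
| 0 | small β | points on a line | 2eβL ± O(β ln L) |

**Table 1: Results for Feasible Instances.** Here L = ln(1/β), all fractions are expected values, and NP ≠ RP is assumed.

Our contributions are as follows.

- We give an algorithm whose guarantee holds for every individual constraint and node (Theorem 2.1 and Section 3).
- We strengthen the NP-completeness theorem of [3] to a gap theorem that matches this algorithm, including the constant 2e (Theorem 2.2 and Appendix A). In particular, for every c < 1 there is a β > 0 such that it is NP-hard to meet the ε-constraint at a 1 − c fraction of the nodes of a feasible instance while respecting all ML constraints and all but a β fraction of the CL constraints.
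- We show how the CL constraints can cancel the constant factor that is normally lost in a reduction from d-to-1 games (Section 4.2).

## 2. APPROXIMATE FEASIBILITY FOR HIERARCHICAL CLUSTERING

We begin with the feasibility problem FHC of [3].

**Instance:** A set $S$ of nodes, a symmetric distance $D(x,y)\ge0$ for each pair of nodes, sets of ML and CL constraints, and a number ε.

**Question:** Is there a partition of $S$ into clusters that satisfies all the constraints?

The instance is **feasible** if the answer is yes. An **ε-neighbor** of $x$ is a node $y\ne x$ with $D(x,y)\le\epsilon$. A node is **content** in a clustering if it is alone in its cluster or has an ε-neighbor there. Thus the ε-constraint says that all nodes are content.

For a given clustering, let $\mathrm{ml}$ and $\mathrm{cl}$ be the fractions of violated ML and CL constraints (zero if there are no such constraints). Let $\mathrm{sat}$ be the fraction of content nodes.

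DEFINITION 2.1. *An **(α, β, s)-algorithm** is a randomized polynomial time algorithm that, on every feasible instance, returns a clustering with $\mathbb E[\mathrm{ml}]\le\alpha$, $\mathbb E[\mathrm{cl}]\le\beta$ and $\mathbb E[\mathrm{sat}]\ge s$.*

Throughout, α and β are fixed rationals, β > 0 is below a sufficiently small absolute constant, and
$$L=\ln(1/\beta).$$
The constant $C$ and the constants hidden by $O(\cdot)$ are absolute.

### 2.1 What Can Be Achieved

THEOREM 2.1. *Let $0\le\alpha\le1-1/L$. There is a randomized polynomial time algorithm whose output on any feasible instance has the following properties. Each ML constraint is violated with probability at most α. Each CL constraint is violated with probability at most β. Each node is content with probability at least*
$$\alpha+2e\beta L-C\beta\ln L.$$

**Proof:** See Section 3.

### 2.2 What Cannot Be Achieved

THEOREM 2.2. *There is a number $\lambda\le 2eL+C\ln L$ for which it is NP-hard to distinguish the following two cases for an instance of* FHC.

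*(a) The instance is feasible.*

*(b) Every clustering satisfies $\mathrm{sat}\le\mathrm{ml}+\lambda\cdot\mathrm{cl}+C\beta$.*

*This holds when all distances between distinct nodes are 1 or 2. With $2\,\mathrm{ml}$ in place of $\mathrm{ml}$, it also holds for points on the real line, even if ε is multiplied in (b) by any fixed factor $\Delta\ge1$.*

**Proof:** See Appendix A.

COROLLARY 2.3. *Assume NP ≠ RP. For $0\le\alpha\le1-1/L$, the supremum of the values $s$ for which an $(\alpha,\beta,s)$-algorithm exists is*
$$\alpha+2e\beta L\pm O(\beta\ln L).$$
*For α = 0 the same is true for points on a line. For every $\alpha\in[0,1]$, the largest $s$ for which an $(\alpha,0,s)$-algorithm exists is α.*

**Proof:** Theorem 2.1 gives the lower bound. Suppose that an $(\alpha,\beta,s)$-algorithm exists with $s\ge\alpha+\lambda\beta+(C+1)\beta$. For its output, let $Z=\mathrm{sat}-\mathrm{ml}-\lambda\cdot\mathrm{cl}$. In case (a) of Theorem 2.2 we have $\mathbb E Z\ge(C+1)\beta$ and $Z\le1$, so $Z>C\beta$ with probability at least β. In case (b) this never happens. Hence NP = RP. The same argument applies on the line when α = 0.

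This upper bound is valid for every α. Letting β tend to 0 shows that an $(\alpha,0,s)$-algorithm has $s\le\alpha$. To attain α, return all singletons with probability α, and otherwise return the connected components of the ML constraints. □

## 3. AN ALGORITHM FOR FEASIBLE INSTANCES

### 3.1 Preliminaries

Call the connected components of the ML constraints **atoms**. In a feasible instance no CL constraint lies within an atom. A node $x$ is **needy** if its atom has at least two nodes but contains no ε-neighbor of $x$. Let $N(x)$ be the set of atoms that contain an ε-neighbor of $x$.

Let $\bar\Phi(t)$ be the probability that a standard Gaussian is at least $t$. Put $p=2\beta/(1+\beta)$ and define $t$ by $\bar\Phi(t)=p$. The standard bounds $e^{-t^2/2}/(6t)\le\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge1$ give
$$2L-O(\ln L)\le t^2\le2L,\qquad e^{-t^2}=O(L\beta^2).\tag{1}$$
Put $\rho_0=(\ln L)/L$ and fix a rational $\gamma\in[12\rho_0,13\rho_0]$.

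The algorithm for α = 0 is shown in Figure 1. Its rounding step combines Gaussian thresholds [11] with the first-hit rule of correlated rounding [14].

---

**Input:** A feasible instance of FHC.

**Output:** A clustering that splits no atom.

1. Find a symmetric matrix $M$, indexed by the atoms, such that:
   - $M_{aa}=1$ and $M_{ab}\ge0$ for all $a,b$, and $M-\gamma I$ is positive semidefinite;
   - $M_{ab}=0$ if a CL constraint joins $a$ and $b$;
   - $\sum_{b\in N(x)}M_{ab}\ge1-2\gamma$ for each needy node $x$, where $a$ is the atom of $x$.
2. Draw independent centered Gaussian vectors $X^1,X^2,\dots$ with covariance $M$. The **stamp** of atom $a$ is the first $i$ with $X^i_a\ge t$. Form one cluster from the atoms of each stamp.
3. With probability $2e\beta L$, turn all one-node atoms into singleton clusters.

**Figure 1: Algorithm for Approximate Feasibility**

---

### 3.2 Proof of Theorem 2.1

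We establish the guarantee through four claims.

CLAIM 3.1. *Step 1 can be carried out in polynomial time.*

**Proof:** Take a feasible clustering. Let $M^*_{ab}$ be 1 if atoms $a,b$ share a cluster and 0 otherwise. Then $M^*$ is positive semidefinite, and $(1-2\gamma)M^*+2\gamma I$ meets all the requirements.

Regard as variables the off-diagonal entries that are not required to be zero. Increasing each by at most $\gamma/|S|$ changes the matrix by at most γ in operator norm, so the requirements remain satisfied. The solution set is thus convex and bounded, and contains a cube of side $\gamma/|S|$. It has a polynomial time separation oracle, so the ellipsoid method [9] finds a point in it. □

Note that $M_{ab}\le1-\gamma$ for $a\ne b$. Note also that the atoms of a set $A$ all receive the same stamp with probability
$$\Pr[X_a\ge t\text{ for all }a\in A]\;/\;\Pr[X_a\ge t\text{ for some }a\in A],\tag{2}$$
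where $X=X^1$.

CLAIM 3.2. *Let $a\ne b$ and $\varrho=M_{ab}$. The probability that $a$ and $b$ have the same stamp is β if $\varrho=0$. In all cases it is at least $\frac p2\exp\big(t^2\varrho/(1+\varrho)\big)$.*

**Proof:** For $\varrho=0$, formula (2) gives $p/(2-p)=\beta$. In general, write $X_b=\varrho X_a+\sqrt{1-\varrho^2}\,Y$ with $Y$ a standard Gaussian independent of $X_a$. Put $t'=t\sqrt{(1-\varrho)/(1+\varrho)}$. If $X_a\ge t$ and $Y\ge t'$, then $X_b\ge t$. So the numerator of (2) is at least $p\,\bar\Phi(t')$.

The function $\bar\Phi(u)e^{u^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{-uz-z^2/2}dz$ is decreasing. Hence
$$\bar\Phi(t')\ge p\,e^{(t^2-t'^2)/2}=p\,e^{t^2\varrho/(1+\varrho)}.$$
The denominator of (2) is at most $2p$. □

CLAIM 3.3. *Let $a,b,b'$ be distinct atoms with $M_{ab},M_{ab'}\le\rho_0$. They all have the same stamp with probability $O(\beta/L^2)$.*

**Proof:** The variable $X_a+(X_b+X_{b'})/2$ has variance at most $2-\gamma/2+2\rho_0\le2(1-2\rho_0)$. It is at least $2t$ when all three coordinates are at least $t$. By (1), the numerator of (2) is therefore at most
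$$e^{-t^2(1+2\rho_0)}=O(L\beta^2)\cdot L^{-3}.$$
The denominator is at least $p\ge\beta$. □

CLAIM 3.4. *Let $x$ be a needy node in atom $a$. With probability at least $2e\beta L-O(\beta\ln L)$, some atom of $N(x)$ has the same stamp as $a$.*

**Proof:** If $M_{ab}>\rho_0$ for some $b\in N(x)$, then Claim 3.2 and (1) give probability at least $\beta L^{2-o(1)}\ge2e\beta L$. So assume that $M_{ab}\le\rho_0$ for all $b\in N(x)$. Let $p_b$ be the probability that $b$ has the stamp of $a$.

*Case 1: $|N(x)|\ge6L$.* Let $A$ consist of $\lceil6L\rceil$ atoms of $N(x)$. Then $\sum_{b\in A}p_b\ge3Lp\ge2e\beta L$.

*Case 2: $|N(x)|<6L$.* Let $A=N(x)$. By Claim 3.2 and the inequality $e^u\ge eu$,
$$\sum_{b\in A}p_b\ \ge\ \frac p2\cdot\frac{e\,t^2}{1+\rho_0}\sum_{b\in A}M_{ab}\ \ge\ \frac p2\cdot\frac{e\,t^2(1-2\gamma)}{1+\rho_0}\ \ge\ 2e\beta L-O(\beta\ln L).$$

In both cases $A$ has $O(L^2)$ pairs. By inclusion-exclusion and Claim 3.3, the probability of the union is at least $\sum_{b\in A}p_b-O(\beta)$. □

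We now finish the proof for α = 0. No ML constraint is violated. By Claim 3.2, each CL constraint is violated with probability at most β. A node that forms an atom by itself is content whenever Step 3 takes effect. A needy node is content when the event of Claim 3.4 occurs and Step 3 does not take effect; the latter condition costs only $O(\beta^2L^2)$ in probability. All other nodes are always content.

To implement Steps 2 and 3 with finitely many bits, stop after $O(\beta^{-1}\log(|S|/\beta))$ vectors, make each unstamped atom a cluster, and sample with polynomial precision. This splits no atom and changes the output distribution by at most $\beta/L$ in total variation. Running the algorithm with a parameter between $\beta(1-2/L)$ and $\beta(1-1/L)$ absorbs this error, at a cost of $O(\beta)$ in the guarantee for nodes.

For general α, return all singletons with probability α. Otherwise run the above algorithm with $\beta'=\beta/(1-\alpha)$. Since $L-\ln L\le\ln(1/\beta')\le L$, the stated bounds follow. □

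## 4. INGREDIENTS OF THE REDUCTION

The analysis above indicates where the constant 2e comes from. Suppose that a needy node has $r$ possible partners, each with correlation $1/r$. It then finds a partner with probability about $\beta r e^{2L/r}$. This is smallest at $r=2L$, where it equals $2e\beta L$. Our reduction builds instances on which no algorithm can do better.

### 4.1 Smooth d-to-1 Games

A **d-to-1 game** is a bipartite multigraph with a probability distribution on its edges. Left vertices take labels from a set Σ, and right vertices take labels from $[R]=\{1,\dots,R\}$. Each edge carries a map $\pi:\Sigma\to[R]$ under which every point has at most $d$ preimages. We use π to denote the edge as well. A labeling satisfies π if π maps the label of its left end to the label of its right end. The **value** of the game is the maximum probability that a labeling satisfies a random edge.

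THEOREM 4.1 ([6] for $d=4$, [16] for $d=2$). *For every $\xi>0$ there are label sets of constant size for which it is NP-hard to distinguish d-to-1 games of value 1 from those of value at most ξ.*

We fix $d\in\{2,4\}$. Either result is sufficient for our proof.

A game is **T-smooth** if, for each left vertex $v$ and labels $i\ne i'$, a random edge π at $v$ has $\pi(i)=\pi(i')$ with probability at most $1/T$. The following construction is Khot's [12].

LEMMA 4.2. *For every fixed $T$, Theorem 4.1 holds for T-smooth games.*

**Proof:** Draw independent edges $\pi_1,\dots,\pi_T$ with left ends $v_1,\dots,v_T$, and a uniform $j\in[T]$. Let $u$ be the right end of $\pi_j$. Join the left vertex $(v_1,\dots,v_T)$ to the right vertex $(j;v_1,\dots,v_{j-1},u,v_{j+1},\dots,v_T)$. Labels are tuples. The new map applies $\pi_j$ in position $j$ and the identity elsewhere.

The new game is d-to-1, and value 1 is preserved. Fixing $j$ and the edges in the other positions turns any labeling into a labeling of the original game, so the value does not increase. Finally, two distinct labels can collide only if they differ in position $j$ alone, and $j$ is independent of the left vertex. □

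### 4.2 A Gaussian Comparison Inequality

For an $n\times n$ matrix $B$ of operator norm $\|B\|\le1$, write
$$\Lambda_B(F,F')=\mathbb E[F(X)F'(Y)],$$
where $X,Y$ are jointly Gaussian, each is standard in $\mathbb R^n$, and $\mathbb E[XY^{\mathsf T}]=B$.

We use the two-function form of Nelson's hypercontractive inequality (see [15, Chapter 11]). For $0\le\tau\le1$, it states that
$$\Lambda_{\tau I}(F,F')\le\|F\|_{1+\tau}\|F'\|_{1+\tau}.$$

LEMMA 4.3. *Let $\kappa,\rho>0$ with $\kappa+\rho<1$. Let $B$ be symmetric with $\|B\|\le\kappa$, and suppose that $A=B+\rho I$ is positive semidefinite. Put $\sigma=\rho/(1-\kappa+\rho)$. For all measurable $F,F':\mathbb R^n\to[0,1]$,*
$$\Lambda_A(F,F')\le\tfrac12\left(\Lambda_B(F,F)^{1-\sigma}+\Lambda_B(F',F')^{1-\sigma}\right).$$

**Proof:** Since $0\preceq A\preceq I$, we can generate $X$ and $Y$ as conditionally independent, identically distributed vectors given a common part $A^{1/2}Z$, with $Z$ standard Gaussian. Hence $\Lambda_A$ is a positive semidefinite form, and
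$$\Lambda_A(F,F')\le\tfrac12\big(\Lambda_A(F,F)+\Lambda_A(F',F')\big).$$
It remains to show that $\Lambda_A(F,F)\le\Lambda_B(F,F)^{1-\sigma}$.

Put $\tau=\rho/(1-\kappa)$, so that $1/(1+\tau)=1-\sigma$. Take independent pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ with cross-covariances $B/\kappa$ and $\tau I$. Then $X=\sqrt\kappa X_1+\sqrt{1-\kappa}X_2$ and $Y=\sqrt\kappa Y_1+\sqrt{1-\kappa}Y_2$ have cross-covariance $A$.

Let $\bar F(X_1)=\mathbb E[F(X)\mid X_1]$. Hypercontractivity in $(X_2,Y_2)$, together with $F^{1+\tau}\le F$, gives
$$\mathbb E[F(X)F(Y)\mid X_1,Y_1]\le\big(\bar F(X_1)\bar F(Y_1)\big)^{1-\sigma}.$$
Now apply Jensen's inequality and the identity $\mathbb E[\bar F(X_1)\bar F(Y_1)]=\Lambda_B(F,F)$. □

The lemma is used as follows. Let $J$ be the $d\times d$ all-ones matrix. A d-to-1 game forces possible partners to have correlation matrix $\rho J$, whose norm is $d\rho$ rather than ρ. Used directly, this would lose a constant factor. We give the two ends of a CL constraint the correlation matrix $\rho(J-I)$. Its zero diagonal allows the intended clustering to satisfy every CL constraint. By Lemma 4.3, only the difference $\rho I$ then contributes to the exponent σ to first order.

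### 4.3 The Invariance Principle

Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ of the real functions on $[q]$ under the uniform measure. Every function $g$ on $[q]^\Sigma$ is a linear combination of the orthonormal **monomials** $\prod_i\phi_{a_i}(w_i)$. The **support** of a monomial is $\{i:a_i\ne0\}$.

The **influence** $\mathrm{Inf}_i(g)$ is the sum of the squared coefficients of the monomials whose support contains $i$. The noise operator $T_{1-\gamma}$ multiplies each monomial with support size $k$ by $(1-\gamma)^k$. The **Gaussian version** of $g$ replaces the variables $\phi_a(w_i)$, $a\ne0$, by independent standard Gaussians. This preserves $L^2$ norms.

THEOREM 4.4 ([18]; see also [5, Section 3]). *For all $q\ge2$, $\gamma\in(0,1)$ and $\eta>0$ there is a $\tau_1\in(0,1)$ with the following property. If $g:[q]^\Sigma\to[0,1]$ and all influences of $h=T_{1-\gamma}g$ are at most $\tau_1$, then the Gaussian version of $h$ is within $L^2$ distance η of a function with values in $[0,1]$.*

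## 5. CONCLUSION

We have replaced the NP-completeness of FHC by a quantitative statement. Assume NP ≠ RP and consider feasible instances. If no CL constraint may be violated, no efficient algorithm improves in the worst case on tossing a coin between the singletons and the ML components. If a small expected fraction β may be violated, the additional fraction of content nodes is asymptotic to $2e\beta\ln(1/\beta)$ for every fixed α < 1.

Three questions remain. We have not determined the trade-off when β is large. On the line, we know only that the coefficient of a small α lies between 1 and 2. Finally, our algorithm meets its three bounds in probability, and we do not claim that a single output meets all three at once.

## 7. APPENDIX A

**Proof of Theorem 2.2**

We reduce from the games of Lemma 4.2. We first construct a set of **hubs**, a distribution on pairs of hubs called **conflicts**, and a distribution on tuples of hubs called **groups**. The intended clustering separates every conflict and gives every entry of every group a partner in that group. We then turn this system into an FHC instance. The use of q-ary cubes as gadgets, and the treatment of influential coordinates in Claim A.4, follow Dinur, Mossel and Regev [5].

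### A.1 Parameters

Put $m=2d^2$ and $\theta=1/(m-1)$. Let $K$ be the least even integer with $(K-1)m\ge2L$. Define
$$\rho=\frac1{(K-1)m},\qquad\sigma=\frac{\rho}{1-(d-2)\rho},\qquad N=\lceil L/\beta\rceil,\qquad\eta=\frac{\beta^2}N,\qquad\gamma=\frac\eta d,$$
$$\lambda_0=\frac{(N/\beta)^\sigma}{\rho},\qquad\lambda=\lceil\lambda_0\rceil+m.$$
Both $1/\rho$ and $1/\sigma$ are $2L+O(1)$, and $\ln(N/\beta)=2L+\ln L+O(1)$. Hence
$$\lambda=2eL+O(\ln L),\qquad\lambda_0\sigma=O(1).\tag{3}$$

The number $q$ of colors is chosen in Section A.2 and depends only on β. Given $q$, take $\tau_1$ from Theorem 4.4, and put $\tau_2=\eta^2\gamma\tau_1/d$ and $n^*=1/(\gamma\tau_2)$. Finally, choose the smoothness $T$ and the soundness ξ of the game so that
$$\frac2T\left(\frac1{\gamma^2\eta^2}+(n^*)^2\right)+(n^*)^2\xi\le\eta.\tag{4}$$
None of these parameters depends on the label sets of the game.

### A.2 Hubs, Conflicts and Groups

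Let $\Omega=[q]^{\mathbb Z_d}$. A **coupling** μ is a distribution of pairs $(y,y')\in\Omega^2$ that has uniform marginals and is invariant under permutations of the colors. Its **matrix** is
$$B(\mu)_{bb'}=\frac{q\Pr[y_b=y'_{b'}]-1}{q-1}.$$
By invariance, for all mean-zero functions $\phi,\psi$ on $[q]$,
$$\mathbb E[\phi(y_b)\psi(y'_{b'})]=B(\mu)_{bb'}\langle\phi,\psi\rangle.\tag{5}$$
Call μ **weak** if $|\mathbb E f(y)f'(y')|\le\frac12\|f\|_2\|f'\|_2$ for all mean-zero $f,f'$ on Ω. By (5), a weak coupling has $\|B(\mu)\|\le\frac12$.

**(a) Hubs.** There is a hub $(v,w)$ for each left vertex $v$ and each $w\in[q]^\Sigma$. For each edge π, with left end $v$, fix an injection of Σ into $[R]\times\mathbb Z_d$ that sends $i$ to a pair $(\pi(i),b)$. We call this pair the **slot** of $i$. A word $x\in\Omega^R$ assigns a color to every slot. Reading the colors in the slots of the labels gives a hub of $v$, denoted by $x^\pi$.

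**(b) Conflicts.** For $t\in\{\rho,\theta\}$, define a coupling $\nu_t$ by drawing $y$ uniformly and then proceeding as follows.

- With probability $1-(d-1)t$, choose each $y'_b$ independently and uniformly among the colors other than $y_b$.
- With probability $(d-1)t$, do the following. If the entries of $y$ are distinct, set $y'_b=y_{b+b_0}$ for all $b$, with $b_0$ uniform in $\mathbb Z_d\setminus\{0\}$. Otherwise apply a uniformly random fixed-point-free permutation of $[q]$ to all entries of $y$.

Both operations preserve the uniform distribution; the second is a mixture of permutations of Ω. Both give $y'_b\ne y_b$ for every $b$.

The first operation has correlation at most $1/(q-1)$ on mean-zero functions, and $(d-1)t\le\frac14$. So $\nu_t$ is weak for $q\ge5$. The entries of $y$ are distinct with probability at least $1-d^2/q$, so $B(\nu_t)$ tends to $t(J-I)$ as $q\to\infty$. Fix $q\ge5$ such that
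$$\|B(\nu_t)-t(J-I)\|\le\eta\qquad\text{for }t=\rho,\theta.\tag{6}$$

A **conflict of type $t$** is the pair $(x^\pi,x'^\pi)$, where π is a random edge and $(x,x')\sim\nu_t^{\otimes R}$. A random conflict has type ρ with probability $\lceil\lambda_0\rceil/\lambda$ and type θ with probability $m/\lambda$.

**(c) Groups.** Let $u$ be the right end of a random edge, and let $\pi_1,\dots,\pi_K$ be independent random edges at $u$. Each $\pi_k$ is then distributed as a random edge of the game. A group has $r=Km$ positions $(k,j)\in[K]\times\mathbb Z_m$. Position $(k,j)$ holds the hub $x_{k,j}^{\pi_k}$. The words $x_{k,j}$ are generated independently of the edges, by doing the following independently for each $\ell\in[R]$.

1. Choose a uniformly random perfect matching of $[K]$.
2. For each matched pair $\{k,k'\}$, choose an independent uniform string $z_k=z_{k'}\in[q]^{\mathbb Z_m}$.
3. For each $k$, choose an independent uniform injection $s_k:\mathbb Z_d\to\mathbb Z_m$.
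4. Give slot $(\ell,b)$ of $x_{k,j}$ the color $z_k(j+s_k(b))$.

CLAIM A.1. *The words in two distinct positions $(k,j)$ and $(k',j')$ have distribution $\mu^{\otimes R}$ for a weak coupling μ. Its matrix is $\rho J$ if $k\ne k'$ and $\theta(J-I)$ if $k=k'$.*

**Proof of claim:** Fix ℓ, and condition on the matching and the injections. The two blocks are each uniform in Ω. They are independent unless they read a common entry of some string $z_k$. This happens with probability at most $1/(K-1)$ if $k\ne k'$, and at most $d(d-1)/(m-1)$ if $k=k'$. Both numbers are at most $\frac12$, so μ is weak.

The entry $B(\mu)_{bb'}$ equals the probability that slot $b$ of the first block and slot $b'$ of the second read the same entry. For $k\ne k'$ this is $1/((K-1)m)=\rho$. For $k=k'$ it is $\Pr[s_k(b)-s_k(b')=j'-j]$, which is 0 if $b=b'$ and θ otherwise. □

### A.3 Games of Value 1

CLAIM A.2. *If the game has value 1, the hubs can be colored so that the two hubs of every conflict have different colors, and every position of every group has the same color as another position of that group.*

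**Proof of claim:** Take a labeling that satisfies all edges. Give hub $(v,w)$ the color $w_i$, where $i$ is the label of $v$. The two words of a conflict differ in every slot, so its hubs have different colors.

In a group, let ℓ be the label of $u$. For each $k$, the label of the left end of $\pi_k$ has a slot of the form $(\ell,b_k)$. So position $(k,j)$ has color $z_k(j+s_k(b_k))$, where $z_k$ and $s_k$ are those drawn for ℓ. Let $k'$ be matched with $k$ at ℓ. Then position $(k',\,j+s_k(b_k)-s_{k'}(b_{k'}))$ has the same color. □

### A.4 Games of Value at Most ξ

For a partition of the hubs, let $\mathrm{conf}$ be the probability that the two hubs of a random conflict lie in the same part. For a random position of a random group, let $\mathrm{mates}$ be the expected number of other positions whose hubs lie in the same part as its hub. We shall prove that every partition satisfies
$$\mathrm{mates}\le\lambda\cdot\mathrm{conf}+O(\beta).\tag{7}$$

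It suffices to treat partitions with $N$ parts, some possibly empty. Indeed, merge the parts by assigning them independent uniform names in $[N]$. This does not decrease $\mathrm{mates}$. It increases $\mathrm{conf}$ by at most $1/N$ in expectation, and $\lambda/N=O(\beta)$.

For $c\in[N]$, let $g_{v,c}(w)$ indicate that hub $(v,w)$ is in part $c$. Put $h_{v,c}=T_{1-\gamma}g_{v,c}$, and define
$$I_v=\Big\{i:\sum_c\mathrm{Inf}_i(h_{v,c})\ge\tau_1\Big\},\qquad I_v^*=\Big\{i:\sum_c\mathrm{Inf}_i(h_{v,c})\ge\tau_2\Big\}.$$
We have $\sum_c\|g_{v,c}\|_2^2=1$ and $k(1-\gamma)^k\le1/\gamma$ for all $k$. So the total influence at $v$ is at most $1/\gamma$. Therefore $|I_v|\le1/(\gamma\tau_1)$ and $|I_v^*|\le n^*$. Also $I_v\subseteq I_v^*$.

Let π be an edge with left end $v$. A monomial is **simple** for π if π is injective on its support. Let $P_{\pi,c}$ be the part of $h_{v,c}$ that consists of simple monomials.

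Call π **good** if it is injective on $I_v^*$ and $\|h_{v,c}-P_{\pi,c}\|_2\le\eta$ for every $c$. Two edges $\pi,\pi'$ with a common right end and left ends $v,v'$ form a **good pair** if both are good and $\pi(I_v^*)\cap\pi'(I_{v'}^*)=\emptyset$.

CLAIM A.3. *For $k\ne k'$, the edges $\pi_k,\pi_{k'}$ of a random group form a good pair with probability at least $1-\eta$.*

**Proof of claim:** By smoothness, a random edge at $v$ fails to be injective on a given set of $n$ labels with probability at most $n^2/T$. Applying this to the support of each monomial gives
$$\mathbb E_\pi\sum_c\|h_{v,c}-P_{\pi,c}\|_2^2\le\frac1{\gamma^2T}.$$
By Markov's inequality, an edge fails to be good with probability at most $\big(\gamma^{-2}\eta^{-2}+(n^*)^2\big)/T$.

Next, label each left vertex $v$ by a uniform element of $I_v^*$. To label a right vertex, draw a random edge $\pi'$ at it, with left end $v'$, and apply $\pi'$ to a uniform element of $I_{v'}^*$. Use an arbitrary label when a set is empty. The expected value of this labeling is at least
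$$\Pr[\pi(I_v^*)\cap\pi'(I_{v'}^*)\ne\emptyset]\,/\,(n^*)^2,$$
and it is at most ξ. The claim follows from (4). □

Now fix a part $c$. Fix edges $\pi,\pi'$ that either form a good pair or are the same good edge. Abbreviate $g_{v,c},h_{v,c},P_{\pi,c}$ to $g,h,P$, and use primes for the corresponding objects of $\pi'$. For a coupling μ, write
$$\Gamma_\mu(f,f')=\mathbb E_{(x,x')\sim\mu^{\otimes R}}\big[f(x^\pi)f'(x'^{\pi'})\big].$$

In Gaussian space, we give each slot $q-1$ standard Gaussian variables. For a $d\times d$ matrix $B$, the form $\Lambda_B$ will refer to the cross-covariance $I_R\otimes B\otimes I_{q-1}$. A function on $[q]^\Sigma$ that appears as an argument of $\Lambda_B$ stands for its Gaussian version, placed in the slots of its edge.

Let $\tilde h$ and $\tilde P$ be obtained from $h$ and $P$ by deleting all monomials whose support meets $I_v$. Then $\tilde h=T_{1-\gamma}\tilde g$, where $\tilde g$ is the average of $g$ over the coordinates in $I_v$. The function $\tilde g$ has values in $[0,1]$, and all influences of $\tilde h$ are below $\tau_1$. By Theorem 4.4, the Gaussian version of $\tilde h$ is within η of a function $F$ with values in $[0,1]$. Since $\|\tilde h-\tilde P\|_2\le\|h-P\|_2\le\eta$, we obtain
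$$\|F-\tilde P\|_2\le2\eta.\tag{8}$$
Define $F'$ and $\tilde P'$ in the same way. All these functions have $L^2$ norm at most 1.

CLAIM A.4. *The following estimates hold.*

*(i) If μ is weak, then $|\Gamma_\mu(g,g')-\Lambda_{B(\mu)}(P,P')|\le3\eta$.*

*(ii) If $\|B\|,\|B'\|\le\frac12$, then $|\Lambda_B(P,P')-\Lambda_{B'}(P,P')|\le\|B-B'\|$.*

*(iii) If $\pi,\pi'$ form a good pair, then $|\Lambda_{\rho J}(P,P')-\Lambda_{\rho J}(F,F')|\le6\eta$.*

*(iv) For $B=\rho(J-I)$, we have $|\Lambda_B(P,P)-\Lambda_B(F,F)|\le6\eta$.*

**Proof of claim:** For $A\subseteq[R]$, let $f_A$ be the part of $f$ formed by the monomials whose support is mapped onto $A$ by the edge of $f$. This part depends only on the blocks in $A$ and has mean zero in each of them.

(i) By independence of the blocks and weakness of μ,
$$\Gamma_\mu(f,f')=\sum_A\Gamma_\mu(f_A,f'_A),\qquad|\Gamma_\mu(f_A,f'_A)|\le2^{-|A|}\|f_A\|_2\|f'_A\|_2.$$
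A monomial in $g_A$ has support size at most $d|A|$, so $\|g_A-h_A\|_2\le\gamma d|A|\,\|g_A\|_2$. Since $k2^{-k}\le\frac12$, replacing both $g,g'$ by $h,h'$ changes $\Gamma_\mu$ by at most $\gamma d=\eta$. Replacing $h,h'$ by $P,P'$ changes it by at most $2\eta$.

A simple monomial has at most one nonconstant factor in each block. By (5), it follows that $\Gamma_\mu(P,P')=\Lambda_{B(\mu)}(P,P')$.

(ii) On simple monomials, $\Lambda_B$ also splits as a sum over $A$. The term for a set $A$ of size $k$ is the bilinear form $(B\otimes I_{q-1})^{\otimes k}$ applied to the coefficient vectors. Now use
$$\|B^{\otimes k}-B'^{\otimes k}\|\le k2^{1-k}\|B-B'\|\le\|B-B'\|$$
and the Cauchy–Schwarz inequality.

(iii) The support of each monomial of $P-\tilde P$ meets $I_v$. Such a monomial can therefore correlate only with monomials of $P'$ whose support meets $Z=\pi'^{-1}(\pi(I_v))$. Since the pair is good, $Z$ is disjoint from $I_{v'}^*$. Also $|Z|\le d|I_v|$. Those monomials of $P'$ thus have total squared weight at most $d|I_v|\tau_2\le\eta^2$. Hence $|\Lambda_{\rho J}(P-\tilde P,P')|\le\eta$.

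Symmetrically, $|\Lambda_{\rho J}(\tilde P,P'-\tilde P')|\le\eta$. By (8), replacing $\tilde P,\tilde P'$ by $F,F'$ costs at most $4\eta$ more.

(iv) Here $B$ has zero diagonal. So a simple monomial whose support contains $i$ correlates only with simple monomials whose support contains some $i'\ne i$ with $\pi(i')=\pi(i)$. Let $Z$ be the set of all such $i'$ for $i\in I_v$. Then $|Z|\le d|I_v|$. Since π is injective on $I_v^*\supseteq I_v$, the set $Z$ is disjoint from $I_v^*$. The argument of (iii) now applies. □

For every edge π, put $a_{\pi,c}=\Gamma_{\nu_\rho}(g_{v,c},g_{v,c})$, with π used on both sides. Let $\mathrm{conf}_t$ be the probability that the hubs of a conflict of type $t$ lie in one part. Thus $\mathrm{conf}_\rho=\mathbb E_\pi\sum_ca_{\pi,c}$. We bound the probability that two distinct positions $(k,j)$ and $(k',j')$ of a random group lie in one part. Let μ be their coupling from Claim A.1.

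*Case 1: $k\ne k'$.* For a good edge, (iv), (ii), (6) and (i) give
$$\Lambda_{\rho(J-I)}(F,F)\le a_{\pi,c}+10\eta.$$
For a good pair, (i) and (iii) give $\Gamma_\mu(g,g')\le\Lambda_{\rho J}(F,F')+9\eta$. Apply Lemma 4.3 to $\rho J=\rho(J-I)+\rho I$ with $\kappa=(d-1)\rho$. Its exponent is the σ of Section A.1, and we obtain
$$\Gamma_\mu(g,g')\le\tfrac12\left((a_{\pi,c}+10\eta)^{1-\sigma}+(a_{\pi',c}+10\eta)^{1-\sigma}\right)+9\eta.$$

Sum over $c$ and average over the edges. By Claim A.3, Jensen's inequality and $N\eta=\beta^2$, the two positions lie in one part with probability at most
$$N^\sigma(\mathrm{conf}_\rho+10\beta^2)^{1-\sigma}+10\beta^2.$$

Each position has $1/\rho$ other positions of this kind. Concavity gives $z^{1-\sigma}\le\beta^{-\sigma}z+\sigma\beta^{1-\sigma}$ for $z\ge0$. By (3), their total contribution to $\mathrm{mates}$ is therefore at most
$$\lambda_0(\mathrm{conf}_\rho+10\beta^2+\sigma\beta)+10\beta^2/\rho=\lambda_0\,\mathrm{conf}_\rho+O(\beta).$$

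*Case 2: $k=k'$.* For a good edge, (i), (ii) and (6) give
$$\Gamma_\mu(g,g)\le\Gamma_{\nu_\theta}(g,g)+7\eta.$$
So the two positions lie in one part with probability at most $\mathrm{conf}_\theta+8\beta^2$. Each position has $m-1$ other positions of this kind. They contribute at most $m\cdot\mathrm{conf}_\theta+O(\beta)$.

Since $\lambda\cdot\mathrm{conf}=\lceil\lambda_0\rceil\mathrm{conf}_\rho+m\cdot\mathrm{conf}_\theta$, adding the two cases proves (7).

### A.5 The FHC Instance

The distributions of conflicts and groups have supports of polynomial size. If a support has $n_0$ elements, list each element of probability $w$ exactly $\lceil n_0w/\eta\rceil$ times. The uniform distribution on this list is within total variation distance η of the original distribution. Claim A.2 remains true. Inequality (7) also remains true, because $(r+\lambda)\eta=O(\beta)$.

**(a) Anchors and CL constraints.** The list of conflicts may contain repetitions. We remove them using expanders, in the manner of [2]. Choose a prime $Q$ of polynomial size that exceeds both $\eta^{-2}$ and the length of this list. Replace each hub $a$ by $Q^2$ nodes $(a,x,y)$ with $x,y\in\mathbb F_Q$. We call these nodes **anchors**.

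Number the listed conflicts by distinct elements $\omega\in\mathbb F_Q$. If conflict ω is $(a,a')$, create a CL constraint between $(a,x,y)$ and $(a',x',y')$ whenever $y+y'=xx'+\omega$. Different conflicts give disjoint sets of $Q^3$ constraints.

Each of these sets forms a $Q$-regular bipartite graph. Two distinct vertices on one side have one common neighbor if their $x$-coordinates differ, and none otherwise. The second singular value of the graph is therefore $\sqrt Q$. Consider any clustering of the anchors. By the expander mixing lemma [1], summed over the clusters, the violated fraction of this set is within $Q^{-1/2}\le\eta$ of the probability that independent random anchors of $a$ and $a'$ share a cluster.

**(b) Members and ML constraints.** Replace each listed group by the $Q^{2r}$ **anchor groups** obtained by choosing an anchor for the hub in each position. For each position of each anchor group, create a node called a **member**. Join it by an ML constraint to the anchor in that position. There are no other ML constraints.

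Also create a **twin** node for each anchor. Repeat the whole list of anchor groups, with new members each time, until anchors and twins form at most an η fraction of all nodes.

**(c) Distances.** Let ε = 1. We give two versions.

- *Metric version.* An anchor is at distance 1 from its twin. A member is at distance 1 from the anchors in the other positions of its anchor group. All other distances between distinct nodes are 2.
- *Line version.* Place each anchor together with its twin in an interval of length 1. Place the members of each anchor group in an interval of length 1. Use a different interval each time, and keep the intervals more than Δ apart.

The construction takes polynomial time for fixed β and Δ.

**Feasible case.** Suppose that the game has value 1. Color the hubs as in Claim A.2. Give each anchor the color of its hub, and each twin or member the color of its anchor. Let the color classes be the clusters.

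All ML and CL constraints hold. Each anchor and its twin make each other content. For each member, some other position of its anchor group has the same color. The anchor in that position is an ε-neighbor of the member in the metric version, and the member in that position is one in the line version. So the instance is feasible.

**Infeasible case.** Suppose that the game has value at most ξ, and consider any clustering. Call a member **detached** if its ML constraint is violated. Call it **paired** if its anchor shares a cluster with the anchor in another position of its anchor group. The fraction of members that are detached is $\mathrm{ml}$.

CLAIM A.5. *The fraction of members that are paired is at most $\lambda\cdot\mathrm{cl}+O(\beta)$.*

**Proof of claim:** Independently choose one uniform anchor for each hub. The clusters of the chosen anchors define a random partition of the hubs. By (a), $\mathbb E[\mathrm{conf}]\le\mathrm{cl}+\eta$.

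Consider two positions of a group. If their hubs differ, they lie in one part with exactly the probability that they share a cluster in a random anchor group derived from this group. If their hubs coincide, they always lie in one part. By the union bound, the fraction of paired members is at most $\mathbb E[\mathrm{mates}]$. Now take expectations in (7). □

Let $x$ be a content member that is not detached. Its cluster contains its anchor, so $x$ must have an ε-neighbor there.

In the metric version, this neighbor is the anchor in another position, so $x$ is paired. Therefore
$$\mathrm{sat}\le\eta+\mathrm{ml}+\lambda\cdot\mathrm{cl}+O(\beta).$$

In the line version, even with ε replaced by Δ, the neighbor is another member of the same anchor group. If $x$ is not paired, that member must be detached. Two members that are neither paired nor detached cannot use the same neighbor, since their anchors would then share a cluster. So the number of content members that are neither paired nor detached is at most the number of detached members. Therefore
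$$\mathrm{sat}\le\eta+2\,\mathrm{ml}+\lambda\cdot\mathrm{cl}+O(\beta).$$

Since $\eta\le\beta$, these two inequalities together with (3) complete the proof of Theorem 2.2. □
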